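\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hatt}{\widehat{\tau}}
\newcommand{\HT}{\widehat{\tau}_{\mathrm{HT}}}

\title{The Cost of Exact Unbiasedness\\ in Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This article asks whether a negligible bias in an estimator of the average treatment effect can always be removed at a negligible cost in precision, as it can for linear regression adjustment. It cannot. We construct a model on which every exactly unbiased estimator, under any randomization fixed in advance, has worst-case variance of order at least $1/n$, the order of the unadjusted estimator. Under simple randomization, and for any $t\ge\log n$, another estimator has bias at most $e^{-t}$ on \emph{all} bounded populations and mean squared error $O((k+t)/n^2)$ when $k$ units depart arbitrarily from the model. The gap arises because an exactly unbiased estimator must remain unbiased for non-signaling distributions, which, as in Bell's theorem, need not come from any potential outcomes. These distributions determine the exact efficiency bound for unbiased estimators. In Gaussian regression models of any dimension, we show that the cost of unbiasedness is at most a multiple of the bias removed.
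\end{abstract}

\section{Introduction}

Randomization makes it possible to estimate an average treatment effect (ATE) without bias and without a model for the outcomes. Experimenters nevertheless use models, because adjustment improves precision. Freedman (2008) showed that conventional adjustment gives up exact unbiasedness, and a long line of work has sought to restore it.

That work has been successful. Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025) show that leave-one-out regression adjustment (LOORA) is exactly unbiased, attains the asymptotic variance of Lin (2013), and limits the influence of individual observations. Spiess (2025) gives a decision-theoretic argument for restricting researchers with arbitrary priors to estimators of fixed bias. These results suggest a general principle: whatever precision a nearly unbiased estimator attains, an exactly unbiased one should attain as well. If so, a theory of efficient adjustment could confine itself to leave-one-out estimators.

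This article shows that the principle is false. Theorem~\ref{thm:main} gives a model on which an estimator with bias $n^{-100}$ has mean squared error $O(\log n/n^2)$, while exactly unbiased estimators cannot improve on the order $1/n$. The loss is in the rate of convergence, and no stratification, rerandomization, or balancing design avoids it.

The gain is not superefficiency of the usual kind. The bias bound holds for every population with bounded outcomes, so the estimator does not presume the model. Its worst-case mean squared error is $O(1/n)$. Its precision also degrades at the best possible rate when an adversary replaces units of the population.

The explanation is that exact unbiasedness is a linear constraint, so it extends from populations to signed mixtures of populations. These mixtures include every family of outcome distributions in which a unit's assignment does not affect the joint distribution of the other outcomes. Some such families admit no potential outcomes. An exactly unbiased estimator must guard against them, and a nearly unbiased estimator need not.

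We then delimit the phenomenon. Theorem~\ref{thm:dual} gives the exact efficiency bound over all unbiased estimators. Theorem~\ref{thm:gauss} shows that the principle holds in Gaussian regression models, at every sample size and for any number of covariates. Theorem~\ref{thm:mask} shows that it holds for any estimator that is averaged over random erasures of half the outcomes.

The model in Theorem~\ref{thm:main} is engineered, and it stores information in the trailing digits of the outcomes. It rules out a general theorem. It is not evidence against LOORA in applications.

\subsection{Related Work}

Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018) construct unbiased adjusted estimators from arbitrary predictors. Chang, Middleton, and Aronow (2024) correct the bias of least squares exactly. Spiess (2025) shows that unbiased estimators necessarily have a leave-one-out or leave-two-out form. The efficiency results of Abadie et al.\ (2025) compare LOORA with linear adjustments in a fixed dimension. Kelley and Wager (2026) compare regression estimators at second order, and Sudijono, Dobriban, and Tchetgen Tchetgen (2026) develop sharp minimax theory for randomized experiments. We know of no earlier result that separates the rates of exactly unbiased and nearly unbiased estimators of the ATE.

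Theorem~\ref{thm:dual} is the duality of Barankin (1949), with the dual variables identified for experiments. Minimizing the prior mean of the design variance goes back to Godambe and Joshi (1965); Sussman and Airoldi (2017) do so among linear estimators. In Theorem~\ref{thm:gauss}, our contribution is the comparison with all nonlinear and biased estimators.

Non-signaling distributions come from physics (Bell, 1964; Popescu and Rohrlich, 1994). Robins, VanderWeele, and Gill (2015) relate Bell's theorem to potential outcomes. Lemma~\ref{lem:ns} is known in that literature (Abramsky and Brandenburger, 2011; Al-Safi and Short, 2013), and Theorem~\ref{thm:mask} adapts the idea of the detection loophole (Pearle, 1970).

Lemma~\ref{lem:cert} assembles standard cryptographic ideas. These are secret sharing with bivariate polynomials (Ben-Or, Goldwasser, and Wigderson, 1988), zero-knowledge proofs from oblivious transfer (Kilian, 1988), and pairwise consistency checks (Ishai, Kushilevitz, Ostrovsky, and Sahai, 2007). Cr\'epeau and Yang (2019) connect zero-knowledge simulators with non-signaling strategies. The recursion in Section~\ref{sec:arrays} resembles the higher-order corrections of Robins, Li, Tchetgen, and van der Vaart (2008). We prove what we need from these sources, and use Hoeffding's (1963) inequalities and K\"onig's matching theorem without proof.

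\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total mass $\sum_\omega|\nu(\omega)|$ of a signed measure. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Proofs are in the Appendix.

\section{Finite Population Framework}

Unit $i\in[n]$ has potential outcomes $y_i^{(0)}$ and $y_i^{(1)}$. A \emph{cell} is a pair $v=(i,a)$ with $a\in\{0,1\}$, and a \emph{population} is the vector $\omega\in\R^{2n}$ with entries $\omega_{(i,a)}=y_i^{(a)}$. The ATE is
\[
\tau(\omega)=\frac1n\sum_{i=1}^n\bigl(y_i^{(1)}-y_i^{(0)}\bigr).
\]
For a set $\Omega$ of populations, $\dist(\omega,\Omega)$ is the smallest number of units in which $\omega$ differs from a member of $\Omega$.

A \emph{design} is a distribution $p$ for the assignment $d\in\{0,1\}^n$ that does not depend on outcomes. The cells $(i,d_i)$ are observed, with outcomes $y_i=y_i^{(d_i)}$. An estimator is a function $\hatt(d,y)$. Designs and estimators may depend on fixed covariates in any way. The bias and mean squared error are
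\[
b(\omega)=\E[\hatt]-\tau(\omega),\qquad \MSE(\omega)=\E[(\hatt-\tau(\omega))^2].
\]

By \emph{simple random assignment} we mean independent fair coins. With $z_i=2d_i-1$, the Horvitz--Thompson estimator $\HT=(2/n)\sum_iz_iy_i$ then satisfies
\begin{equation}\label{eq:ht}
n(\HT-\tau)=\sum_{i=1}^n z_i\bigl(y_i^{(1)}+y_i^{(0)}\bigr),
\end{equation}
so its variance is at most $4/n$ on $[-1,1]^{2n}$.

Let $\mathcal Y\subset\R$ be finite. A family $Q=(Q_d)_{d\in\{0,1\}^n}$ of signed measures on $\mathcal Y^n$ is \emph{non-signaling} if, for every $I\subseteq[n]$, the marginal of $Q_d$ on $(y_i)_{i\in I}$ depends only on $(d_i)_{i\in I}$. Such a family has a well-defined ATE,
\[
\tau(Q)=\frac1n\sum_{i=1}^n\Bigl(\int y_i\,dQ_{(1,\dots,1)}-\int y_i\,dQ_{(0,\dots,0)}\Bigr).
\]
Every mixture of populations generates a non-signaling family. The converse holds once negative weights are allowed.

\begin{lemma}\label{lem:ns}
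For every non-signaling $Q$ there is a signed measure $\nu$ on $\mathcal Y^{2n}$ whose marginal on the cells observed under $d$ is $Q_d$, for all $d$. If each $Q_d$ is a probability distribution, then $\|\nu\|\le3^n$. For every design and estimator,
\begin{equation}\label{eq:ns}
\sum_dp(d)\int\hatt(d,y)\,dQ_d(y)=\tau(Q)+\int b\,d\nu .
\end{equation}
\end{lemma}

An exactly unbiased estimator is thus unbiased for every non-signaling family. Because $\|\nu\|$ can be exponentially large, a very small bias can remove this constraint.

\section{Exact and Approximate Unbiasedness}

This section states the main result and describes the construction behind it.

\begin{theorem}\label{thm:main}
For every sufficiently large $n$ there is a finite set $\Omega\subset[-1,1]^{2n}$, with a prior on it, such that the following hold.
\begin{enumerate}
\item[(i)] For every $t\ge\log n$, there is an estimator under simple random assignment such that, for all $\omega\in[-1,1]^{2n}$,
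\[
|b(\omega)|\le e^{-t}
\qquad\text{and}\qquad
\MSE(\omega)\le C\,\frac{\dist(\omega,\Omega)+\min\{t,n\}}{n^2}.
\]
\item[(ii)] Under every design, every estimator with $|b|\le4^{-n}$ on $[-1,1]^{2n}$ has a prior mean of $\MSE$ of at least $c/n$. In particular, every exactly unbiased estimator has variance at least $c/n$ at some $\omega\in\Omega$.
\end{enumerate}
\end{theorem}

Any bias allowance $e^{-o(n)}$ therefore permits mean squared error $o(1/n)$ on all populations within $o(n)$ units of $\Omega$. The dependence on $\dist(\omega,\Omega)$ is optimal among all estimators. If both outcomes of $k$ units are replaced by independent random signs, the $k$ unobserved signs contribute $k/n^2$ to the average squared error.

In the construction, the outcomes of $m=\lfloor n/5\rfloor$ \emph{main} units carry messages that announce the ATE. The outcomes of $4m$ \emph{auxiliary} units certify those messages. Any remaining units have zero outcomes.

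\subsection{Messages That Survive Erasures}\label{sec:arrays}

A \emph{path} $\pi$ is a sequence of cells from distinct main units, with length $1\le|\pi|\le\lfloor m/2\rfloor$. We write $\pi j$ for the extension of $\pi$ by a cell $j$. Sums over $j$ range over the cells of main units that do not occur in $\pi$, and sums over $v$ range over all main cells.

Let $g=(g_\pi)$ be an array of numbers in $[-1,1]$ indexed by paths, and let $\lambda=2/\sqrt m$. Its \emph{summary} $s(g)$ has entries
\begin{equation}\label{eq:summary}
s_\emptyset=\sum_vg_v,\qquad
s_\pi=g_\pi-\lambda\sum_jg_{\pi j}\quad\text{for }|\pi|<\lfloor m/2\rfloor .
\end{equation}
The \emph{message} $h_v(g)$ of cell $v$ consists of $s(g)$ and the entries $g_\pi$ for paths that end in $v$. The outcome of cell $(i,a)$ will be close to $(2a-1)g_{(i,a)}/2$, so that $s_\emptyset/(2n)$ is close to the ATE.

Suppose that the messages in a set $E$ of at most $m/16$ cells are erased. For a uniformly random assignment of the main units, let $\xi_v=2$ if $v$ is selected and $\xi_v=0$ otherwise, and let $\xi_\pi=\prod_{v\in\pi}\xi_v$. We estimate an erased entry from its extensions, by the recursion
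\begin{equation}\label{eq:rec}
X_\pi=\begin{cases}
g_\pi&\text{if $\pi$ ends outside $E$},\\
s_\pi+\lambda\sum_j\xi_jX_{\pi j}&\text{if $\pi$ ends in $E$},
\end{cases}
\qquad S=\sum_v\xi_vX_v-s_\emptyset .
\end{equation}
Evaluating $S$ requires only the summary and the selected cells. It stops at paths of length at most $|E|+1$. By \eqref{eq:summary}, a path that ends in $E$ satisfies
\[
X_\pi-g_\pi=\lambda\sum_j\bigl[(\xi_j-1)g_{\pi j}+\xi_j(X_{\pi j}-g_{\pi j})\bigr].
\]
Iterating this identity gives
\begin{equation}\label{eq:decomp}
S=\underbrace{\sum_v(\xi_v-1)g_v}_{S_0}
+\underbrace{\sum_{\pi\subseteq E}\lambda^{|\pi|}\xi_\pi\sum_j(\xi_j-1)g_{\pi j}}_{R_E(g)},
\end{equation}
where $\pi\subseteq E$ means that all cells of $\pi$ are in $E$. Both terms have mean zero, because the unit of $j$ does not occur in $\pi$. By \eqref{eq:ht}, $S_0/(2n)$ is close to the error of the Horvitz--Thompson estimator.

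The observed messages nevertheless leave $s_\emptyset$ open to misreporting. Set
\[
\delta_1=\frac1{20\sqrt m},\qquad\delta_{\ell+1}=\frac{\delta_\ell}{\lambda(m-\ell)} .
\]
Let $\Delta^d_\pi=\delta_{|\pi|}$ if no cell of $\pi$ is observed under $d$, and $\Delta^d_\pi=0$ otherwise. An entirely unobserved path of length $\ell$ has $m-\ell$ entirely unobserved extensions. Hence
\begin{equation}\label{eq:shift}
\parbox{0.82\textwidth}{replacing $g$ by $g+\Delta^d$ raises $s_\emptyset$ by $\sqrt m/20$ and changes nothing else in the messages observed under $d$.}
\end{equation}

\begin{lemma}\label{lem:arrays}
For large $m$ there are a finite set $\mathcal G$ of arrays and distributions $\mu_0,\mu_1$ on $\mathcal G$ with the following properties.
\begin{enumerate}
\item[(a)] For all $g\in\mathcal G$ and all $E$ with $|E|\le m/16$, we have $\E[R_E(g)^2]\le441|E|$.
\item[(b)] For every $d$, the law $\mu_0^d$ of $g+\Delta^d$ under $g\sim\mu_0$ is supported on $\mathcal G$, and $\sum_g\mu_0^d(g)^2/\mu_1(g)\le8$.
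\end{enumerate}
\end{lemma}

\subsection{Certifying the Messages}

An estimator cannot take the announcement on trust, because its bias must be small outside the model too. The next lemma makes any finite model verifiable. It turns arbitrary departures from the model into erasures, written $\bot$, and it reveals nothing further about unobserved messages.

\begin{lemma}\label{lem:cert}
Let $m$ be large, and let $\mathcal H$ be a finite nonempty set of tables $h=(h_v)$ of messages for the main cells. Each $h\in\mathcal H$ has a randomized encoding as a table of labels, from finite sets, for the cells of the $5m$ units. The label of a main cell determines its message. A verifier reads the assignments and observed labels of the auxiliary units, and either rejects or returns for each main cell $v$ a map $D_v$ from labels to $\{h_v:h\in\mathcal H\}\cup\{\bot\}$. These objects have the following properties.
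\begin{enumerate}
\item[(a)] For any set of cells with at most one cell per unit, the joint law of their labels depends on $h$ only through the messages of the main cells in that set.
\item[(b)] For every table of labels $(\ell_v)$ there is an $h\in\mathcal H$ such that, with probability at least $1-e^{-cm}$ under simple random assignment, either the verifier rejects or $D_v(\ell_v)\in\{h_v,\bot\}$ for all $2m$ main cells.
\item[(c)] If $(\ell_v)$ differs from an encoding of $h$ in at most $m/1000$ units, then (b) holds with this $h$. The verifier then never rejects, and $D_v(\ell_v)=h_v$ for both cells of every unaltered main unit.
\end{enumerate}
\end{lemma}

We apply the lemma to $\mathcal H=\{h(g):g\in\mathcal G\}$ and convert labels into outcomes. A label of the main cell $(i,a)$ has base value $(2a-1)g_{(i,a)}/2$, read from its message. Labels of auxiliary cells, and labels that occur in no encoding, have base value zero. We add a number in $[0,1/n]$ to each base value so that distinct labels of a cell give distinct outcomes. Any other outcome is read as a fixed default label.

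The model $\Omega$ consists of the populations obtained from encodings of members of $\mathcal H$. Its prior draws $g\sim\mu_1$ and encodes $h(g)$. On $\Omega$,
\begin{equation}\label{eq:announce}
|\tau-s_\emptyset/(2n)|\le1/n .
\end{equation}

\subsection{The Estimator}

Let $r=\lceil C_1t\rceil$ for a large absolute constant $C_1$. If $r>m/64$, we use $\HT$. Otherwise we use Algorithm~1, averaged over its internal randomness.

\medskip
\noindent\textbf{Algorithm 1} (certified adjustment).
\begin{enumerate}
\item Run the verifier. If it rejects, return $\HT$.
\item Draw a uniformly random set $T$ of $r$ main units. If more than $r/128$ of their observed labels decode to $\bot$, return $\HT$. Otherwise read the summary from the first label that does not.
\item Treat as erased both cells of every unit in $T$, and every cell whose label decodes to $\bot$. Define $\xi$ from the actual assignments outside $T$ and from fresh fair coins on $T$.
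\item Compute $S$ from \eqref{eq:rec} with the decoded messages, setting $S=0$ if the recursion calls for a path longer than $\lfloor m/2\rfloor$. Let $\bar S$ be the point of $[-e^{2t},e^{2t}]$ nearest to $S$.
\item Return $\HT-\bar S/(2n)$.
\end{enumerate}

The decision to adjust uses only the auxiliary units and $T$, so it is independent of $\xi$. Bias enters only through the truncation and through the small chance that a check is misleading.

Unbiased estimators cannot imitate this procedure. By \eqref{eq:shift} and Lemma~\ref{lem:cert}(a), a non-signaling family can misreport $s_\emptyset$ and still produce, under every assignment, data that a member of $\Omega$ could have produced.

\section{Efficiency Bounds for Unbiased Estimators}

This section determines the best precision available to unbiased estimators and gives two settings in which the cost of unbiasedness is controlled by the bias. Throughout, every cell is observed with positive probability. Expectations in Theorems~\ref{thm:dual} and~\ref{thm:gauss} are over both the design and a prior.

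\subsection{The Exact Bound}

\begin{theorem}\label{thm:dual}
Fix a prior on $\mathcal Y^{2n}$, with $\mathcal Y$ finite. Let $P(d,y)$ be the law of the data and let $\gamma=\E[\tau\mid d,y]$. The minimum of $\E[(\hatt-\tau)^2]$ over estimators that are exactly unbiased on $\mathcal Y^{2n}$ equals
\[
\E[\Var(\tau\mid d,y)]+\max_{Q,f}\bigl(\tau(Q)-\E[f\gamma]\bigr)^2 .
\]
The maximum is over signed non-signaling families $Q$ and functions $f$ of the data such that $p(d)Q_d(y)=f(d,y)P(d,y)$ and $\E[f^2]\le1$.
\end{theorem}

For a biased estimator, \eqref{eq:ns} shifts $\tau(Q)$ by at most $\|\nu\|\sup|b|$. A small bias can thus beat the bound substantially only when every signed representation of the least favorable family has large total mass.

\subsection{Gaussian Regression Models}

Let the prior be $N(\mu,\Sigma)$ on $\R^{2n}$, with $\Sigma$ positive definite, and write $\tau=a^\top\omega$. Let $W_d$ be the inverse of the submatrix of $\Sigma$ on the observed cells, padded with zeros, and let $M=\E[W_d]$. The estimator
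\[
\hatt^*=a^\top\mu+a^\top M^{-1}W_d(\omega-\mu)
\]
depends only on observed outcomes. Let $\Gamma$ be the covariance matrix of the weights $\mathbf 1\{v\text{ observed}\}/\Pr(v\text{ observed})$, and define
\[
V^*=a^\top(M^{-1}-\Sigma)a,\qquad
\kappa=\frac{\|\Gamma\|\max_v\Sigma_{vv}}{\lambda_{\min}(\Sigma)} .
\]

\begin{theorem}\label{thm:gauss}
The estimator $\hatt^*$ is exactly unbiased for every population, and $\E[(\hatt^*-\tau)^2]=V^*$. Every square-integrable estimator $\hatt$, with bias $b$, satisfies
\[
\sqrt{V^*}\le\sqrt{\E[(\hatt-\tau)^2]}+\sqrt{\kappa\,\E[b(\omega)^2]} .
\]
\end{theorem}

For example, let $y_i^{(j)}=x_i^\top\beta_j+\varepsilon_{ij}$ with Gaussian coefficients and independent $N(0,\sigma^2)$ errors. Under simple random assignment,
\[
\kappa\le2\Bigl(1+\max_{i,j}\Var(x_i^\top\beta_j)/\sigma^2\Bigr).
\]
This bound involves neither the number of covariates nor their leverage scores. When the signal-to-noise ratio is bounded, no estimator with bias $o(n^{-1/2})$ improves on $\hatt^*$ at first order.

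\subsection{Estimators Averaged over Erasures}

Given any estimator $\hatt$, let $\hatt_\eta$ be $(1-\eta)^{-1}$ times its average when each observed outcome is independently replaced by zero with probability $\eta$. Let $\omega^{\mathrm{obs}}$ be the population that has the observed outcomes in the observed cells and zeros elsewhere.

\begin{theorem}\label{thm:mask}
Under simple random assignment, let $\hatt$ have bias function $b$ on $[-1,1]^{2n}$. Then $\hatt_{1/2}-2b(\omega^{\mathrm{obs}})$ is exactly unbiased on $[-1,1]^{2n}$. It differs from $\hatt_{1/2}$ by at most $2\sup|b|$.
\end{theorem}

The erasure rate cannot be made arbitrarily small. For the estimator in Theorem~\ref{thm:main} with $t=o(n)$, Jensen's inequality bounds the mean squared error of $\hatt_\eta$ on $\Omega$ by $C(\eta+o(1))/n$ when $\eta\le1/2$. For small fixed $\eta$, part (ii) of that theorem then keeps every unbiased estimator at a distance of order $n^{-1/2}$ from $\hatt_\eta$.

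\section{Discussion}

Abadie et al.\ (2025) obtain unbiasedness, efficiency, and robustness together for linear adjustment. Table~\ref{tab} shows that the first two properties can conflict in a general model, even when the efficient procedure tolerates arbitrary contamination of units.

\begin{table}[h]
\centering
\caption{Estimators in the model of Theorem~\ref{thm:main}, for $\log n\le t\le n$}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
&largest bias&largest MSE on $\Omega$&within $k$ units of $\Omega$\\
\midrule
Horvitz--Thompson&$0$&$\Theta(1/n)$&$\Theta(1/n)$\\
Any unbiased estimator&$0$&$\ge c/n$&$\ge c/n$\\
Certified adjustment&$\le e^{-t}$&$O(t/n^2)$&$O((k+t)/n^2)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Leave-one-out estimators.} The lower bound covers leave-one-out, leave-two-out, and cross-fitted adjustment with any learner, whenever the result is exactly unbiased. These classes are therefore not asymptotically complete among estimators with uniformly negligible bias. Nor can any general procedure convert every such estimator into an unbiased one of comparable precision.

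\medskip
\noindent\textbf{Restrictions on researchers.} A rule that requires zero bias and a rule that tolerates a bias of $n^{-100}$ give practically the same protection. For a researcher who holds the prior in Theorem~\ref{thm:main}, the first rule multiplies the attainable risk by a factor of at least $cn/\log n$. For a researcher with a Gaussian prior and bounded $\kappa$, the two rules are equivalent at first order.

\section{Conclusion}

Exact unbiasedness requires an estimator to be correct for non-signaling distributions as well as for populations. This additional requirement is harmless in Gaussian regression models, but in general it can change the rate at which the ATE can be estimated. A general theorem on costless bias removal must therefore restrict either the model or the estimator.

Two questions remain open. Our construction uses outcomes whose number of digits grows very rapidly with $n$, and we do not know whether Theorem~\ref{thm:main} holds for binary outcomes. We also do not know the smallest erasure rate at which a correction like that of Theorem~\ref{thm:mask} is always possible.

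\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., M. Ghadiri, A. Jadbabaie, and M. JafariNodeh (2025): ``Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials,'' arXiv:2511.03236.

Abramsky, S., and A. Brandenburger (2011): ``The sheaf-theoretic structure of non-locality and contextuality,'' \emph{New Journal of Physics}, 13, 113036.

Al-Safi, S. W., and A. J. Short (2013): ``Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities,'' \emph{Physical Review Letters}, 111, 170403.

Aronow, P. M., and J. A. Middleton (2013): ``A class of unbiased estimators of the average treatment effect in randomized experiments,'' \emph{Journal of Causal Inference}, 1, 135--154.

Barankin, E. W. (1949): ``Locally best unbiased estimates,'' \emph{Annals of Mathematical Statistics}, 20, 477--501.

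Bell, J. S. (1964): ``On the Einstein Podolsky Rosen paradox,'' \emph{Physics}, 1, 195--200.

Ben-Or, M., S. Goldwasser, and A. Wigderson (1988): ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' \emph{Proceedings of STOC}.

Chang, H., J. A. Middleton, and P. M. Aronow (2024): ``Exact bias correction for linear adjustment of randomized controlled trials,'' \emph{Econometrica}, 92, 1503--1519.

Cr\'epeau, C., and N. Yang (2019): ``Non-locality and zero-knowledge MIPs,'' preprint.

Freedman, D. A. (2008): ``On regression adjustments to experimental data,'' \emph{Advances in Applied Mathematics}, 40, 180--193.

Godambe, V. P., and V. M. Joshi (1965): ``Admissibility and Bayes estimation in sampling finite populations I,'' \emph{Annals of Mathematical Statistics}, 36, 1707--1722.

Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

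Hsu, D., S. M. Kakade, and T. Zhang (2012): ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electronic Communications in Probability}, 17.

Ishai, Y., E. Kushilevitz, R. Ostrovsky, and A. Sahai (2007): ``Zero-knowledge from secure multiparty computation,'' \emph{Proceedings of STOC}.

Kelley, A., and S. Wager (2026): ``Higher order asymptotics of regression adjustment estimators for causal inference,'' arXiv:2610.32023.

Kilian, J. (1988): ``Founding cryptography on oblivious transfer,'' \emph{Proceedings of STOC}.

Lin, W. (2013): ``Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique,'' \emph{Annals of Applied Statistics}, 7, 295--318.

Pearle, P. M. (1970): ``Hidden-variable example based upon data rejection,'' \emph{Physical Review D}, 2, 1418--1425.

Popescu, S., and D. Rohrlich (1994): ``Quantum nonlocality as an axiom,'' \emph{Foundations of Physics}, 24, 379--385.

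Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher order influence functions and minimax estimation of nonlinear functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421.

Robins, J. M., T. J. VanderWeele, and R. D. Gill (2015): ``A proof of Bell's inequality in quantum mechanics using causal interactions,'' \emph{Scandinavian Journal of Statistics}, 42, 329--335.

Spiess, J. (2025): ``Optimal estimation when researcher and social preferences are misaligned,'' \emph{Econometrica}.

Sudijono, T., E. Dobriban, and E. Tchetgen Tchetgen (2026): ``Sharp minimax theory for randomized experiments,'' arXiv:2608.13822.

Sussman, D. L., and E. M. Airoldi (2017): ``Elements of estimation theory for causal effects in the presence of network interference,'' preprint.

Wu, E., and J. A. Gagnon-Bartsch (2018): ``The LOOP estimator: Adjusting for covariates in randomized experiments,'' \emph{Evaluation Review}, 42, 458--488.
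\par}

\appendix

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ns}]
Fix $y_0\in\mathcal Y$. For $\sigma\in\{0,1,*\}^n$, non-signaling defines a marginal $Q_\sigma$ on the cells $(i,\sigma_i)$ with $\sigma_i\ne*$. Let $\nu_\sigma$ be the measure on populations that follows $Q_\sigma$ on these cells and places $y_0$ in all other cells. Set
\[
\nu=\sum_\sigma(-1)^{\#\{i:\,\sigma_i=*\}}\nu_\sigma .
\]
Fix $d$. For $\sigma\ne d$, take the first $i$ with $\sigma_i\ne d_i$, and switch $\sigma_i$ between $1-d_i$ and $*$. This involution reverses the sign. By non-signaling, it leaves the marginal of $\nu_\sigma$ on the observed cells unchanged. Hence only $\sigma=d$ contributes to that marginal, which equals $Q_d$.

The sum has $3^n$ terms, which gives the bound on $\|\nu\|$. The marginals on single cells give $\int\tau\,d\nu=\tau(Q)$. Integrating $\E[\hatt]=\tau+b$ against $\nu$ proves \eqref{eq:ns}.
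\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arrays}]
\emph{Step 1: Size of the shift.} There are $(m)_\ell=m(m-1)\cdots(m-\ell+1)$ entirely unobserved paths of length $\ell$, and $2^\ell(m)_\ell$ paths of that length in all. Let $a_\ell=(m)_\ell\delta_\ell^2$. Then $a_1=1/400$ and $a_{\ell+1}/a_\ell=m/(4(m-\ell))\le1/2$. Therefore
\begin{equation}\label{eq:norm}
2^\ell a_\ell\le\frac1{200},\qquad\|\Delta^d\|^2=\sum_\ell a_\ell\le\frac1{200}.
\end{equation}

\emph{Step 2: A product distribution.} Let $\mu$ make the entries of $g$ independent. For $|\pi|=\ell$, set $J=\lfloor1/\delta_\ell\rfloor\ge1/(2\delta_\ell)$, and let $g_\pi=j\delta_\ell$ with probability
\[
w(j)=(J+1-|j|)^2/Z,\qquad j=-J,\dots,J .
\]
The normalizing constant satisfies $Z\ge2J^3/3$, so $w(J)\le12\delta_\ell^3$. By \eqref{eq:norm}, the probability that some entry takes its largest value is at most $(12/200)\sum_\ell\delta_\ell\le1/4$.

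Neighboring weights satisfy $(w(j)-w(j+1))^2/w(j+1)\le9/Z$. Since $w(-J)=w(J)$,
\begin{equation}\label{eq:chi}
\sum_{j=-J}^{J-1}\frac{w(j)^2}{w(j+1)}
=1-w(J)+\sum_{j=-J}^{J-1}\frac{(w(j)-w(j+1))^2}{w(j+1)}
\le1+108\delta_\ell^2 .
\end{equation}

\emph{Step 3: The remainder.} Fix $E$ with $1\le k=|E|\le m/16$. Write $\E[R_E(g)^2]=g^\top Ag$, where the expectation is over $\xi$ and $A$ is positive semidefinite. For $\pi\subseteq E$, the coefficient of $g_{\pi j}$ in $R_E$ has second moment $(2\lambda^2)^{|\pi|}=(8/m)^{|\pi|}$. Thus
\[
\tr A\le2m\sum_{\ell\ge1}(8k/m)^\ell\le32k .
\]
The term of $R_E$ indexed by $\pi$ has second moment at most $2(8/m)^{|\pi|}\sum_jg_{\pi j}^2$. The triangle and Cauchy--Schwarz inequalities then give
\[
\|A\|\le2\sum_{\ell\ge1}(8k/m)^\ell\le32k/m .
\]

Under $\mu$, the entries of $g$ are independent, centered, and bounded by one, so $\E_\mu e^{x^\top g}\le e^{\|x\|^2/2}$ for every $x$. Following Hsu, Kakade, and Zhang (2012), let $G$ be an independent standard normal vector and let $u=m/(128k)$. Since $2u\|A\|\le1/2$,
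\[
\E_\mu e^{ug^\top Ag}=\E e^{\sqrt{2u}\,G^\top A^{1/2}g}
\le\det(I-2uA)^{-1/2}\le e^{2u\tr A}\le e^{m/2}.
\]
Markov's inequality gives $\mu(g^\top Ag>400k)\le e^{-5m/2}$. There are at most $4^m$ sets $E$. Hence, with probability at least $1-e^{-m}$, we have $\E[R_E(g)^2]\le400|E|$ for all of them.

\emph{Step 4: Conclusion.} Let $\mathcal G_0$ consist of the arrays in the support of $\mu$ that satisfy all these bounds and have no entry at its largest value. Then $\mu(\mathcal G_0)\ge1/2$. Let $\mathcal G$ consist of the arrays in the support of $\mu$ that satisfy (a). Define $\mu_0$ and $\mu_1$ by conditioning $\mu$ on $\mathcal G_0$ and on $\mathcal G$.

For $g\in\mathcal G_0$, the array $g+\Delta^d$ is in the support of $\mu$. It belongs to $\mathcal G$ because, by \eqref{eq:norm},
\[
\|A^{1/2}(g+\Delta^d)\|\le20\sqrt k+\sqrt{32k/(200m)}\le21\sqrt k .
\]
Finally, $\mu_0^d(g)\le2\mu(g-\Delta^d)$ and $\mu_1(g)\ge\mu(g)$ on $\mathcal G$. Applying \eqref{eq:chi} to each shifted entry bounds the sum in (b) by $4\exp(108\|\Delta^d\|^2)\le8$.
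\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
\emph{Step 1: Certificates.} Let $\F$ be a prime field with more than $|\mathcal H|+4m$ elements. For each main cell $v$, identify its possible messages with distinct elements of $\F$.

A \emph{certificate} is a collection $\Theta=(H_h,K_h,L_h)_{h\in\mathcal H}$ of polynomials over $\F$ in two variables $(x,u)$. In each variable, $H_h$ has degree at most $m$, and $K_h$ and $L_h$ have degree at most $2m$. They satisfy
\begin{equation}\label{eq:cert}
\sum_hH_h=1,\qquad H_h^2-H_h=xK_h+uL_h\quad\text{for all }h .
\end{equation}
At the origin each $H_h$ is zero or one. Since the characteristic exceeds $|\mathcal H|$, exactly one of them is one, and we call $\Theta$ a certificate for that $h$. Constant polynomials show that every $h$ has a certificate.

\emph{Step 2: Encoding.} To encode $h$, draw a uniformly random certificate for it. The label of a main cell $v$ is the polynomial
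\[
\rho_v(x)=\sum_{h'\in\mathcal H}h'_vH_{h'}(x,0),
\]
which has degree at most $m$ and satisfies $\rho_v(0)=h_v$.

Group the auxiliary units into $m$ left pairs and $m$ right pairs. Each pair has four possible assignments. Attach distinct nonzero points $\alpha\in\F$ to the $4m$ combinations of a left pair and an assignment, and likewise points $\beta$ on the right. The \emph{slice} at $\alpha$ is $\Theta(\alpha,\cdot)$, and the slice at $\beta$ is $\Theta(\cdot,\beta)$. Slices lie in the finite vector space of univariate collections with the stated degree bounds.

For a pair with slices $\theta_{ab}$, $a,b\in\{0,1\}$, draw independent uniform elements $r_{ab}$ of this space. Under assignment $a$, the first unit has label $(r_{a0},r_{a1})$. Under assignment $b$, the second has label $(\theta_{0b}-r_{0b},\theta_{1b}-r_{1b})$. The two labels determine $\theta_{ab}$, and their joint law depends on no other slice. Either label alone is uniform. An arbitrary table of labels defines slices by the same additions, and gives each main cell some polynomial of degree at most $m$.

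\emph{Step 3: Proof of (a).} Let $\mathcal A$ and $\mathcal B$ be the sets of left and right points whose slices are revealed by the given cells. Each has at most $m$ elements. Put
\[
N(x,u)=\prod_{\alpha\in\mathcal A}(1-x/\alpha)\prod_{\beta\in\mathcal B}(1-u/\beta).
\]
Suppose that $h$ and $h'$ agree on the given main cells, and let $e,e'\in\F^{\mathcal H}$ be their indicator vectors. Given a certificate $(H,K,L)$ for $h$, set $H'=H+(e'-e)N$. With entrywise products,
\[
(H'^2-H')-(H^2-H)=NU,\qquad U=(e'-e)(H+H'-1).
\]
The polynomial $U$ has degree at most $m$ in each variable and vanishes at the origin. Write $U=xU_1+uU_2$, where $xU_1=U(x,0)$, and set $K'=K+NU_1$ and $L'=L+NU_2$.

Then $(H',K',L')$ is a certificate for $h'$. The map is injective, and exchanging $h$ and $h'$ gives an injection in the other direction, so it is a bijection. It preserves the revealed slices, because $N$ vanishes on them. It preserves $\rho_v$ whenever $h_v=h'_v$. The labels of the given cells therefore have the same law under $h$ and $h'$.

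\emph{Step 4: The verifier.} Points $\alpha$ and $\beta$ \emph{conflict} if their slices disagree at $(\alpha,\beta)$, or if the slice at $\alpha$ violates \eqref{eq:cert} with $x=\alpha$. The verifier rejects if the bipartite conflict graph on the observed points has a matching with more than $m/1000$ edges.

Otherwise, it decodes a label $\rho$ of cell $v$ as follows. For each of the $m$ observed left points $\alpha$, it compares $\rho(\alpha)$ with the value $\sum_{h'}h'_vH_{h'}(\alpha,0)$ computed from the slice at $\alpha$. It returns $\rho(0)$ if more than $3m/4$ comparisons agree and $\rho(0)$ is a possible message of $v$. In all other cases it returns $\bot$.

\emph{Step 5: Proof of (b).} Consider the conflict graph on all $8m$ points. Suppose first that it has a matching with at least $m/4$ edges. Each edge shares a pair of units with at most six others in the matching. Hence at least $m/28$ of its edges use disjoint pairs. These are observed independently, each with probability $1/16$. Since $1/448>1/1000$, Hoeffding's inequality shows that the verifier rejects with probability at least $1-e^{-cm}$.

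In the remaining case, K\"onig's theorem gives a set of fewer than $m/4$ points that covers all conflicts. Call the other points good. There are more than $15m/4$ good points on each side.

The good slices are restrictions of a single collection $\Theta$. To see this for a component with degree bound $q\le2m$, interpolate $q+1$ good left slices. The result agrees with each good right slice at $q+1$ points, and hence identically. It then agrees with each good left slice at more than $q$ points, and hence identically. The identities \eqref{eq:cert} have degree at most $2m+1$ in $x$ and hold at every good $\alpha$. Thus $\Theta$ is a certificate for some $h\in\mathcal H$.

If the label of $v$ is the polynomial $\rho_v$ of this certificate, it decodes to $h_v$ or $\bot$. Any other label agrees with $\rho_v$ at no more than $m$ points, so it passes the comparison at no more than $5m/4$ of the $4m$ left points. The number of observed agreements is then a sum of $m$ independent indicators with mean at most $5m/16$. It exceeds $3m/4$ with probability at most $e^{-2(7/16)^2m}$. A union bound over the $2m$ cells proves (b).

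\emph{Step 6: Proof of (c).} If $k\le m/1000$ units are altered, every conflict involves a point of an altered pair. At most $k$ such points are observed, so the verifier does not reject. An unaltered main cell has at least $m-k>3m/4$ agreements and decodes correctly. The altered pairs have at most $4k<m/4$ points in all. Using them as the cover in Step 5 recovers the original certificate, so (b) holds with the original $h$.
\end{proof}

\section{Main Proofs}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $r>m/64$, then $t\ge cn$, and $\HT$ satisfies both bounds. Suppose that $r\le m/64$, so that $t\le n$. We analyze the randomized algorithm. Averaging over its internal randomness preserves the bias and cannot increase the mean squared error.

\emph{Step 1: A good event.} Fix $\omega\in[-1,1]^{2n}$ and read its outcomes as labels. Let $g\in\mathcal G$ correspond to the table $h$ in Lemma~\ref{lem:cert}(b). If $\dist(\omega,\Omega)\le m/1000$, use part (c) to take for $g$ the array of a nearest member of $\Omega$.

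When the verifier does not reject, let $E_0$ be the set of main cells, observed or not, whose labels decode to $\bot$. This set is a function of the auxiliary assignments. Let $\widehat q$ be the fraction of observed labels in $T$ that decode to $\bot$. Define $\mathcal E$ as the event that either the verifier rejects, or
\[
D_v(\ell_v)\in\{h_v(g),\bot\}\ \text{ for all }v
\qquad\text{and}\qquad
\Bigl|\widehat q-\frac{|E_0|}{2m}\Bigr|\le\frac1{256}.
\]
Apply Hoeffding's inequality to the main assignments, and then to the sample $T$ drawn without replacement. With Lemma~\ref{lem:cert}(b), this gives
\[
\Pr(\mathcal E^c)\le e^{-cm}+2e^{-2m/512^2}+2e^{-2r/512^2}\le e^{-10t}
\]
for $C_1$ large enough.

Let $\mathcal F$ be generated by the auxiliary assignments, the set $T$, and the actual assignments in $T$. The event $\mathcal E$, the decision to adjust, and the erased set $E$ are $\mathcal F$-measurable. Given $\mathcal F$, the assignment that defines $\xi$ is uniform.

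\emph{Step 2: Bias and global risk.} Set $\bar S=0$ when the algorithm returns $\HT$. If $\mathcal E$ holds and the algorithm adjusts, then $|E_0|\le m/32$, so $|E|\le|E_0|+2r\le m/16$. All messages used are those of $g$, and \eqref{eq:decomp} applies. By Lemma~\ref{lem:arrays}(a),
\[
\E[S\mid\mathcal F]=0,\qquad
\E[S^2\mid\mathcal F]\le\bigl(2\sqrt m+21\sqrt{m/16}\bigr)^2\le64m .
\]
Since $|S-\bar S|\le S^2e^{-2t}$ and $e^{-t}\le1/n$, for large $n$ we obtain
\[
|b(\omega)|=\frac{|\E[\bar S]|}{2n}\le\frac{64me^{-2t}+e^{2t}e^{-10t}}{2n}\le e^{-t}.
\]
Moreover, $\E[\bar S^2]\le64m+1$, so $\MSE(\omega)\le C/n$. This proves the risk bound when $\dist(\omega,\Omega)>m/1000$.

\emph{Step 3: Risk near the model.} Let $k=\dist(\omega,\Omega)\le m/1000$. By Lemma~\ref{lem:cert}(c), the verifier does not reject and $|E_0|\le2k$. On $\mathcal E$ we have $\widehat q\le1/1000+1/256<1/128$, so the algorithm adjusts.

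Define $S_0$ from $g$ as in \eqref{eq:decomp}. Because $|S_0|\le2m\le e^{2t}$, truncation does not increase the distance to $S_0$. Hence $|\bar S-S_0|\le|R_E(g)|$ on $\mathcal E$, and
\[
\E[(\bar S-S_0)^2]\le441(2k+2r)+4e^{4t}e^{-10t}.
\]

Let $f_i=(g_{(i,1)}-g_{(i,0)})/2$ for main units and $f_i=0$ for the others. Let $z_i'$ be the fresh signs on $T$. By \eqref{eq:ht},
\[
n(\HT-\tau)-\frac{S_0}2
=\sum_{i=1}^nz_i\bigl(y_i^{(1)}+y_i^{(0)}-f_i\bigr)+\sum_{i\in T}(z_i-z_i')f_i .
\]
The coefficients in the first sum are at most $3$ in absolute value for the $k$ altered units, and at most $2/n$ for the rest. The right side thus has second moment at most $C(k+r)$. Combining the last two displays gives $\MSE(\omega)\le C(k+t)/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: A non-signaling alternative.} Let $P_d$ be the law of the outcomes observed under $d$ when the population follows the prior. Let $Q_d$ be their law when we draw $g\sim\mu_0$ and encode $h(g+\Delta^d)$. The two laws arise from $\mu_1$ and $\mu_0^d$ through the same randomized map. By Lemma~\ref{lem:arrays}(b) and Jensen's inequality,
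\begin{equation}\label{eq:contig}
\int\Bigl(\frac{dQ_d}{dP_d}\Bigr)^2dP_d\le8\qquad\text{for every }d .
\end{equation}

Suppose that $d$ and $d'$ agree on a set $I$ of units. By \eqref{eq:shift}, the tables $h(g+\Delta^d)$ and $h(g+\Delta^{d'})$ have the same messages in the observed main cells of $I$. By Lemma~\ref{lem:cert}(a), $Q_d$ and $Q_{d'}$ have the same marginal on $I$. Hence $Q$ is non-signaling.

\emph{Step 2: The announcement is wrong under $Q$.} On the support of $P_d$, let $\zeta(d,y)$ be the value $s_\emptyset/(2n)$ read from the message of the first main unit. By \eqref{eq:shift}, for every $d$,
\[
\int\zeta\,dQ_d=\frac1{2n}\Bigl(\E_{\mu_0}\sum_vg_v+\frac{\sqrt m}{20}\Bigr).
\]
The shift leaves $g_v$ unchanged in every observed cell. Thus $\tau(Q)$ is within $1/n$ of $\E_{\mu_0}\sum_vg_v/(2n)$. If $|b|\le4^{-n}$, Lemma~\ref{lem:ns} yields
\[
\sum_dp(d)\int(\zeta-\hatt)\,dQ_d\ge\frac{\sqrt m}{40n}-\frac1n-\Bigl(\frac34\Bigr)^n .
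\]

\emph{Step 3: Conclusion.} By \eqref{eq:contig} and the Cauchy--Schwarz inequality, the left side is at most $(8\E[(\hatt-\zeta)^2])^{1/2}$, where the expectation is over the design and the prior. By \eqref{eq:announce}, for large $n$,
\[
\sqrt{\E[(\hatt-\tau)^2]}\ge\frac1{\sqrt8}\Bigl(\frac{\sqrt m}{40n}-\frac1n-\Bigl(\frac34\Bigr)^n\Bigr)-\frac1n\ge\frac c{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Every estimator satisfies
\[
\E[(\hatt-\tau)^2]=\E[\Var(\tau\mid d,y)]+\E[(\hatt-\gamma)^2].
\]
The unbiased estimators form the affine space $\HT+\mathcal Z$. Here $\HT$ is the Horvitz--Thompson estimator for the design, and $\mathcal Z$ consists of the functions of the data that have mean zero for every population.

The distance in $L^2(P)$ from $\gamma$ to this affine space is the maximum of $\E[f(\HT-\gamma)]$ over functions $f$ orthogonal to $\mathcal Z$ with $\E[f^2]\le1$. In finite dimensions, $f$ is orthogonal to $\mathcal Z$ exactly when $fP$ is a linear combination of the data laws of populations. By Lemma~\ref{lem:ns}, this means that $f(d,y)P(d,y)=p(d)Q_d(y)$ for a signed non-signaling $Q$. In that case \eqref{eq:ns} gives $\E[f\HT]=\tau(Q)$.
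\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By translation, take $\mu=0$. The matrix $M$ is positive definite because every cell is observed with positive probability. Unbiasedness follows from $\E[W_d]=M$.

Let $w=M^{-1}a$ and $G=(\Sigma^{-1}w-a)^\top\omega$. Gaussian conditioning gives $\E[\omega\mid d,y]=\Sigma W_d\omega$, so $\hatt^*=\E[G+\tau\mid d,y]$. Also, $\E[\tau(\hatt^*-\tau)]=0$ by unbiasedness. For any square-integrable estimator, therefore,
\begin{equation}\label{eq:inner}
\E[(\hatt-\tau)(\hatt^*-\tau)]=\E[\hatt\,G]=\E[(\tau+b)G]=V^*+\E[bG].
\end{equation}
Taking $\hatt=\hatt^*$ shows that its risk is $V^*$. When $b=0$, the Cauchy--Schwarz inequality shows that the risk of $\hatt$ is at least $V^*$.

These statements hold for every vector $a$. The Horvitz--Thompson estimator of $a^\top\omega$ has risk $a^\top(\Gamma\circ\Sigma)a$, where $\circ$ denotes the entrywise product. With $K=M^{-1}-\Sigma$, we conclude that
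\[
0\preceq K\preceq\Gamma\circ\Sigma\preceq\|\Gamma\|\,(I\circ\Sigma),
\]
where the last step uses the Schur product theorem. It follows that
\[
\E[G^2]=a^\top K\Sigma^{-1}Ka\le\frac{\|K\|}{\lambda_{\min}(\Sigma)}\,a^\top Ka\le\kappa V^* .
\]
Applying the Cauchy--Schwarz inequality to the first and last expectations in \eqref{eq:inner} gives
\[
V^*\le\sqrt{V^*}\Bigl(\sqrt{\E[(\hatt-\tau)^2]}+\sqrt{\kappa\,\E[b^2]}\Bigr),
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Let $\omega'$ be obtained from $\omega$ by replacing both outcomes of each unit by zero, independently with probability $1/2$. Then
\[
\E[\hatt_{1/2}]=2\E[\tau(\omega')+b(\omega')]=\tau(\omega)+2\E[b(\omega')].
\]
With the other units held fixed, $b$ is the sum of a function of $y_i^{(1)}$ and a function of $y_i^{(0)}$, because no assignment reveals both. Suppressing the other arguments,
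\[
b\bigl(y_i^{(1)},y_i^{(0)}\bigr)+b(0,0)=b\bigl(y_i^{(1)},0\bigr)+b\bigl(0,y_i^{(0)}\bigr).
\]
Applying this identity to one unit at a time gives $\E[b(\omega')]=\E[b(\omega^{\mathrm{obs}})]$. Hence $\hatt_{1/2}-2b(\omega^{\mathrm{obs}})$ has mean $\tau(\omega)$.
\end{proof}

\end{document}
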